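# Rényi Entropies Between Polynomial Uniform Convergence and Polynomial-Sample Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed distribution on $\{0,1\}^n$, Bertoni, Campadelli, Morpurgo and Panizza characterized polynomial uniform convergence by an entropy condition. They proved the condition sufficient for polynomial-sample learnability, and used a Hamming ball to show that it is not necessary. We determine how far it can be weakened by passing from the Vapnik–Chervonenkis entropy, which has order 0, to the Rényi entropy of order $\alpha_n\in[0,1]$ of the labels, maximized over priors. Nothing is gained iff $\alpha_n=O(\ln n/n)$. Learnability is characterized iff $\liminf\alpha_n>0$. A continuum of distinct conditions lies in between, and we find all implications among them.

The main tool is a sharp inequality between any two orders $0<\alpha<\beta\le1$, valid for every class on a finite domain and every sample size. From it we obtain the exact supremum of the entropy per example of order $\alpha$, given a positive bound on that of order $\beta$. The supremum is approached by Hamming balls when the bound is small, and by unions of Hamming balls in general.

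## 1 Introduction

In the PAC model [Va84] a learner receives random points labelled by an unknown member of a known class, and must return, with high probability, a hypothesis of small error. We consider families of classes on $\{0,1\}^n$ and require polynomially many examples. If the distribution is arbitrary, the Vapnik–Chervonenkis dimension governs both learnability and the uniform convergence of frequencies to probabilities [VaCh71], [BlEhHaWa89]. If the distribution is fixed, the two properties differ.

Benedek and Itai [BeIt88] described fixed-distribution learnability by the size of $\epsilon$-covers. Bertoni, Campadelli, Morpurgo and Panizza [BeCaMoPa92] proved that polynomial uniform convergence holds exactly when the Vapnik–Chervonenkis entropy per example decays polynomially. This condition implies learnability. The converse fails for the subsets of $\{0,1\}^n$ with at most $2^{n/2}$ elements, a Hamming ball in the space of concepts. They asked for an informational parameter that characterizes learnability instead. Related separations are discussed in [Pe10] and [HoKaLoMa23].

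The Vapnik–Chervonenkis entropy counts the labellings of a sample, so it is a Rényi entropy of order 0. A prior on the class gives the labels an entropy of every order $\alpha\in[0,1]$. Order 1 was studied by Haussler, Kearns and Schapire [HaKeSc94]. Haussler and Opper [HaOp97] bounded its maximum over priors on both sides by covering numbers, and such bounds already show that order 1 characterizes learnability. In information theory, the maximum at order $\alpha$ is the Rényi capacity of order $1/\alpha$ of the example oracle [Si69], [Cs95], or its minimax Rényi redundancy [YaAlVe18].

How far must the order be raised before the condition of [BeCaMoPa92] admits a single new family? How far before it admits all learnable ones? And can any class separate two orders more than a Hamming ball does? Ordinary covers compare a fixed order with order 1, with some loss. These questions call for exact comparisons, and for comparisons between orders that both tend to zero.

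Let $C_\alpha(t)$ be the maximum over priors of the order $\alpha$ entropy of $t$ labels, and let $r_\alpha(q)$ be the Rényi entropy of a coin of bias $q$. We prove the following.

1. Let $0<\alpha<\beta\le1$, and let $q^*$ maximize $r_\alpha-r_\beta$ on $[0,1/2]$. For every finite domain, distribution, class and sample size, and for $0<q\le q^*$,
$$C_\beta(t)\le t\,r_\beta(q)\quad\Longrightarrow\quad C_\alpha(t)\le t\,r_\alpha(q).$$
Hamming balls show that this is optimal for every $t$. For larger entropies we determine the optimal bound per example, taken over all $t$, and approach it with unions of balls.

2. On $\{0,1\}^n$, polynomial decay at orders $\beta_n\in[0,1]$ implies polynomial decay at orders $\alpha_n\in[0,1]$ for all families iff
$$\beta_n=O(\alpha_n+\ln n/n).$$
Whenever the implication fails, a Hamming ball under the uniform distribution is a counterexample.

The first statement is false for a fixed prior. On a very large domain, spread a small mass $\eta$ over all functions and put the rest on one function. For large $t$ the entropy per example is then about $\eta\ln2$ at order 1, and close to $\ln 2$ at any fixed lower order. The proof must therefore exploit the maximum over priors.

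We do this with two known tools, the variational description of Augustin information [Cs95], [Na19] and the summation identity of Csiszár and Körner [CsKo78]. The additional step converts a biased sampling scheme that is optimal for one order into a good scheme for the other, one example at a time. The resulting inequality is in the spirit of that of Wyner and Ziv [WyZi73], where independent biased bits are also extremal.

Section 2 gives the definitions and treats orders 0 and 1. Section 3 proves the inequalities, and Section 4 constructs the extremal classes. Section 5 classifies the conditions between uniform convergence and learnability.

**Notation.** We write $\#S$ for cardinality, $\oplus$ for exclusive or, $H$ for Shannon entropy and $D$ for relative entropy. Entropies use natural logarithms. For numbers $u,q\in[0,1]$, the symbols $h(u)$ and $D(u\|q)$ refer to coins with these biases. We set $0^0=0$.

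## 2 Preliminary Definitions and Results

Let $X$ be a finite set, $P$ a distribution on $X$, and $F$ a nonempty class of Boolean functions on $X$. Points of probability zero may be deleted, so we assume there are none. For a sample $x\in X^t$, let $f(x)\in\{0,1\}^t$ be its vector of labels. The *index* is $\Delta_F(x)=\#\{f(x):f\in F\}$. The symbol $\mathrm E_x$ denotes expectation under $P^t$.

A *family* is a sequence $\{\langle X_n,P_n,F_n\rangle\}_{n\ge1}$ with $X_n=\{0,1\}^n$. It is *polynomial-sample learnable* if some algorithm, which may depend on the $P_n$, achieves error at most $\epsilon$ with probability at least $1-\delta$ for every target, using $\mathrm{poly}(n,1/\epsilon,1/\delta)$ examples. It is *polynomially uniformly convergent* if, for all sample sizes above such a polynomial, with probability at least $1-\delta$ every concept has relative frequency within $\epsilon$ of its probability.

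**Definition 2.1** *A function $m(n,t)$* vanishes polynomially *if there is a polynomial $p$ such that $m(n,t)\le\epsilon$ whenever $0<\epsilon\le1$ and $t\ge p(n,1/\epsilon)$.*

Let $K_n(\epsilon)$ be the least size of an $\epsilon$-cover of $F_n$ for the distance $P_n\{f\ne g\}$. Let $M(n,t)$ be the expected size of the largest shattered subset of a $t$-sample, divided by $t$. We use two known results.

**Theorem 2.1** [BeIt88] *A family is polynomial-sample learnable iff $\ln K_n(\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$.*

**Theorem 2.2** [BeCaMoPa92, Theorem 4.3] *A family is polynomially uniformly convergent iff $M(n,t)$ vanishes polynomially, and this holds iff $M(n,t)=O(n/t^b)$ for some $b>0$.*

A *prior* is a distribution $\mu$ on $F$. Put $\mu(y|x)=\mu\{f:f(x)=y\}$.

**Definition 2.2** *For $0\le\alpha<1$ let*
$$H_\alpha(\mu,t)=\frac1{1-\alpha}\ln \mathrm E_x\sum_{y\in\{0,1\}^t}\mu(y|x)^\alpha ,$$
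*and let $H_1(\mu,t)=\mathrm E_xH(\mu(\cdot|x))$. Define $C_\alpha(t)=\max_\mu H_\alpha(\mu,t)$. For a family, $M_\alpha(n,t)$ is the value of $C_\alpha(t)/t$ for $\langle X_n,P_n,F_n\rangle$.*

**Definition 2.3** *For a sequence $\boldsymbol\alpha=(\alpha_n)$ in $[0,1]$, let $\mathcal E(\boldsymbol\alpha)$ be the set of families for which $M_{\alpha_n}(n,t)$ vanishes polynomially.*

**Lemma 2.1** *We have $C_0(t)=\ln\mathrm E_x\Delta_F(x)$. The function $\alpha\mapsto C_\alpha(t)$ is nonincreasing, and it is continuous at 0 and at 1.*

**Proof.** The number $\exp H_\alpha(\mu,t)$ is the power mean of exponent $1-\alpha$ of $1/\mu(f(x)|x)$ under $\mu\times P^t$. It is therefore continuous and nonincreasing in $\alpha$. Every prior of full support attains $C_0(t)=\ln\mathrm E_x\Delta_F(x)$, which gives continuity at 0. By Dini's theorem, $H_\alpha(\mu,t)\to H_1(\mu,t)$ uniformly in $\mu$ as $\alpha\uparrow1$. □

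The next theorem is known in substance, and its second part follows the argument of [HaOp97].

**Theorem 2.3** *$\mathcal E(\mathbf 0)$ consists of the polynomially uniformly convergent families, and $\mathcal E(\mathbf 1)$ of the polynomial-sample learnable ones.*

**Proof.** Boucheron, Lugosi and Massart [BoLuMa00] proved that $\ln\mathrm E_x\Delta_F(x)\le\mathrm E_x\log_2\Delta_F(x)$. If the largest shattered subset of $x$ has $k$ points, then $2^k\le\Delta_F(x)\le(t+1)^k$ by Sauer's lemma [Sa72]. Together with Jensen's inequality these give
$$M(n,t)\ln2\le M_0(n,t)\le M(n,t)\log_2(t+1).$$
The first assertion now follows from Theorem 2.2.

For the second, let $\eta\le1/2$, and assign to each concept $f$ an element $g$ within distance $\eta$ in a smallest $\eta$-cover. Given $x$, the labels are determined by $g$ and the bits $f(x_i)\oplus g(x_i)$. Each bit equals 1 with probability at most $\eta$. Hence
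$$C_1(t)\le\ln K_n(\eta)+t\,h(\eta).\tag{1}$$
Since $h(\eta)\le2\sqrt\eta$, the choice $\eta=\epsilon^2/16$ and Theorem 2.1 show that learnable families lie in $\mathcal E(\mathbf 1)$.

Conversely, let $\mu$ be uniform on a maximal set of concepts at mutual distances greater than $\epsilon$. This set has at least $K_n(\epsilon)$ elements. By Jensen's inequality,
$$C_1(t)\ge-\ln\mathrm E\,\mu(f(x)|x)\ge-\ln\big(K_n(\epsilon)^{-1}+e^{-\epsilon t}\big)\ge\min\{\ln K_n(\epsilon),\epsilon t\}-\ln2 .$$
For a family in $\mathcal E(\mathbf 1)$ we can choose a polynomially bounded $t\ge2/\epsilon$ with $C_1(t)\le\epsilon t/2$. Then $\ln K_n(\epsilon)<\epsilon t$. □

## 3 Comparison of two orders: upper bounds

In this section $X,P,F$ are fixed. For $0<\alpha<1$ put $\theta_\alpha=\alpha/(1-\alpha)$.

An *example* is an element of $X\times\{0,1\}$. For a tuple $V$ of examples, let $w(V)$ be the product of the $P$-probabilities of its points. If $V$ is random and $U$ is another random variable, define
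$$\tilde H(V|U)=H(V|U)+\mathrm E\ln w(V),$$
and define $\tilde H(V)$ in the same way. The added term is additive over examples and does not depend on $U$. Thus $\tilde H$ obeys the chain rule, and conditioning cannot increase it.

A *scheme* of length $t$ with prior $\nu$ is a random pair $(f,x)\in F\times X^t$ in which $f$ has law $\nu$. The conditional law of $x$ given $f$ is arbitrary. Write $z_i=(x_i,f(x_i))$ and $z=(z_1,\dots,z_t)$, and set
$$J_\alpha(\nu,t)=\sup\big\{\tilde H(z)+\theta_\alpha\tilde H(z|f)\big\},$$
where the supremum is over these schemes. This is an Augustin information. The quantity $-\tilde H(z|f)$ is the mean relative entropy of the law of $x$ given $f$ with respect to $P^t$, so the second term is a penalty for biasing the sample. We also have
$$\tilde H(z)=H(f(x)|x)-D(\text{law of }x\,\|\,P^t)\le H(f(x)|x)\le t\ln2.\tag{2}$$

A *density* is a function $Q\ge0$ on $X^t\times\{0,1\}^t$ with $\mathrm E_x\sum_yQ(x,y)=1$. Put
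$$\rho_\alpha(f,Q)=\theta_\alpha\ln\mathrm E_x\,Q(x,f(x))^{-1/\theta_\alpha}.$$
The following identities are standard [Cs95], [Na19]. We include a proof for our setting.

**Lemma 3.1** *Let $0<\alpha<1$. The supremum defining $J_\alpha$ is attained, and*
$$J_\alpha(\nu,t)=\min_Q\sum_f\nu(f)\rho_\alpha(f,Q)=\min_\pi\big\{H_\alpha(\pi,t)+\theta_\alpha D(\nu\|\pi)\big\},\tag{3}$$
*where $Q$ ranges over densities and $\pi$ over priors. Moreover $C_\alpha(t)=\max_\nu J_\alpha(\nu,t)$.*

**Proof.** Write $\theta=\theta_\alpha$. For every scheme and density, Jensen's inequality gives $\tilde H(z)\le\mathrm E\ln(1/Q(z))$, with equality if $z$ has law $wQ$. It also gives
$$\mathrm E\Big[\ln\frac1{Q(z)}+\theta\ln\frac{P^t(x)}{\Pr(x|f)}\ \Big|\ f\Big]\le\rho_\alpha(f,Q),$$
with equality if $\Pr(x|f)$ is proportional to $P^t(x)Q(x,f(x))^{-1/\theta}$. Hence $J_\alpha(\nu,t)\le\sum_f\nu(f)\rho_\alpha(f,Q)$.

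Given a prior $\pi$, put $S=\mathrm E_x\sum_y\pi(y|x)^\alpha$ and $Q_\pi(x,y)=\pi(y|x)^\alpha/S$. On the support of $\pi$ define
$$\pi^*(f)=\pi(f)\,\mathrm E_x\pi(f(x)|x)^{\alpha-1}/S .$$
Then $\pi^*$ is a prior, and $\rho_\alpha(f,Q_\pi)=H_\alpha(\pi,t)+\theta\ln(\pi^*(f)/\pi(f))$. Whenever $D(\nu\|\pi)<\infty$, it follows that
$$\sum_f\nu(f)\rho_\alpha(f,Q_\pi)=H_\alpha(\pi,t)+\theta D(\nu\|\pi)-\theta D(\nu\|\pi^*).$$
So the three expressions in (3) are in nondecreasing order.

Consider the scheme with joint law $\pi(f)P^t(x)\pi(f(x)|x)^{\alpha-1}/S$. It has prior $\pi^*$ and meets both equality conditions for $Q_\pi$. Therefore
$$J_\alpha(\pi^*,t)=H_\alpha(\pi,t)+\theta D(\pi^*\|\pi).\tag{4}$$

To finish the proof of (3) we show that every $\nu$ equals some $\pi^*$. Minimize $H_\alpha(\pi,t)+\theta D(\nu\|\pi)$ over priors with the same support as $\nu$. The function tends to infinity at the boundary, so a minimizer exists. Its formula is unchanged when $\pi$ is multiplied by a positive constant. Hence all its partial derivatives vanish at the minimizer. The derivative in $\pi(f)$ is $\theta(\pi^*(f)-\nu(f))/\pi(f)$, so $\pi^*=\nu$.

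Finally, taking $\pi=\nu$ in (3) gives $J_\alpha(\nu,t)\le C_\alpha(t)$. Applying (4) to a prior attaining $C_\alpha(t)$ shows that this bound is reached. □

The central step reduces a comparison of two orders to the case of one example.

**Lemma 3.2** *Let $0<\alpha<\beta<1$ and $\kappa\ge1$. Suppose that $J_\alpha(\nu,1)\le\kappa J_\beta(\nu,1)+m$ for every prior $\nu$ on $F$. Then for every $t$,*
$$C_\alpha(t)\le\kappa\,C_\beta(t)+mt.$$

**Proof.** By Lemma 3.1 there is a scheme with $\tilde H(z)+\theta_\alpha\tilde H(z|f)=C_\alpha(t)$. We construct new examples $z'_1,\dots,z'_t$ of the same concept $f$, in this order. At step $i$ let
$$U_i=(z'_1,\dots,z'_{i-1},z_{i+1},\dots,z_t),$$
and let $\nu_u$ be the law of $f$ given $U_i=u$. For each $u$, fix a scheme of length one attaining $J_\beta(\nu_u,1)$. When $U_i=u$, draw $z'_i$ from the conditional law that this scheme assigns to $f$, using fresh randomness.

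Given $U_i=u$, both $(f,z_i)$ and $(f,z'_i)$ define schemes with prior $\nu_u$, and the second is optimal for order $\beta$. Apply the hypothesis to $\nu_u$ and average over $u$:
$$\tilde H(z_i|U_i)+\theta_\alpha\tilde H(z_i|U_i,f)\le\kappa\big[\tilde H(z'_i|U_i)+\theta_\beta\tilde H(z'_i|U_i,f)\big]+m.\tag{5}$$

Put $a=\tilde H(z)-\sum_i\tilde H(z_i|U_i)$. Since $\tilde H(z)=\sum_i\tilde H(z_i|z_{i+1},\dots,z_t)$, we have $a\ge0$. Next let $V_i=(z'_1,\dots,z'_i,z_{i+1},\dots,z_t)$, so that $V_0=z$ and $V_t=z'$. The chain rule gives
$$\tilde H(V_{i-1})-\tilde H(V_i)=\tilde H(z_i|U_i)-\tilde H(z'_i|U_i).$$
Summing over $i$, we find that the same number $a$ equals $\tilde H(z')-\sum_i\tilde H(z'_i|U_i)$. Repeating the argument conditionally on $f$ gives a number $b\ge0$ with
$$b=\tilde H(z|f)-\sum_i\tilde H(z_i|U_i,f)=\tilde H(z'|f)-\sum_i\tilde H(z'_i|U_i,f).$$

The sum of the inequalities (5) can now be written as
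$$C_\alpha(t)\le\kappa\big[\tilde H(z')+\theta_\beta\tilde H(z'|f)\big]+mt-(\kappa-1)a-(\kappa\theta_\beta-\theta_\alpha)b .$$
The two subtracted terms are nonnegative, and the bracket is at most $C_\beta(t)$ by Lemma 3.1. □

For $0\le q\le1/2$ and $0\le\alpha<1$, define
$$s_\alpha(q)=q^\alpha+(1-q)^\alpha,\qquad r_\alpha(q)=\frac{\ln s_\alpha(q)}{1-\alpha}.$$
Let $r_1=h$. The function $r_\alpha(q)$ is nondecreasing in $q$ and nonincreasing in $\alpha$.

**Lemma 3.3**

1. *For $0\le\alpha\le1$ and $0<q\le1/2$, we have $q^\alpha/2\le r_\alpha(q)\le2q^{\alpha/2}$.*
2. *For $0<\alpha<\beta<1$, the function $s_\alpha\circ s_\beta^{-1}$ is concave.*
3. *For $0<\alpha<\beta\le1$, the ratio $r'_\alpha/r'_\beta$ decreases strictly on $(0,1/2)$, from $\infty$ to $\alpha/\beta$.*

**Proof.** Let $\alpha<1$ and $\xi=q/(1-q)\le1$. Then
$$s_\alpha(q)=\frac{1+\xi^\alpha}{(1+\xi)^\alpha}\ge(1+\xi^\alpha)^{1-\alpha}.$$
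Hence $r_\alpha(q)\ge\ln(1+q^\alpha)\ge q^\alpha/2$, and the case $\alpha=1$ follows by continuity. In the other direction, $r_\alpha(q)\le r_{\alpha/2}(q)\le2\ln(1+q^{\alpha/2})\le 2q^{\alpha/2}$.

For the remaining parts write $q=1/(1+e^{2v})$ with $v>0$. The derivatives with respect to $q$ are
$$s'_\alpha(q)=2\alpha(2\cosh v)^{1-\alpha}\sinh((1-\alpha)v),\qquad r'_\alpha(q)=\frac{2\alpha\cosh v}{\cosh\alpha v}\cdot\frac{\sinh((1-\alpha)v)}{1-\alpha},$$
where the last fraction is read as $v$ when $\alpha=1$. For $a>b>0$, the functions $\sinh av/\sinh bv$, $\sinh av/v$ and $\cosh av/\cosh bv$ increase strictly to infinity. Thus $s'_\alpha/s'_\beta$ and $r'_\alpha/r'_\beta$ increase strictly with $v$, and so decrease with $q$. The limits are read off the formula. □

By part 3, $r_\alpha-r_\beta$ has a unique maximizer $q^*(\alpha,\beta)$ in $[0,1/2]$, and this maximizer is an interior point. We can now prove the main inequality.

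**Theorem 3.1** *Let $0<\alpha<\beta\le1$. For every finite $X$, every $P$ and $F$, every $t\ge1$ and every $\kappa\ge1$,*
$$C_\alpha(t)\le\kappa\,C_\beta(t)+t\max_{0\le q\le1/2}\{r_\alpha(q)-\kappa r_\beta(q)\}.\tag{6}$$
*In particular, for $0<q\le q^*(\alpha,\beta)$,*
$$C_\beta(t)\le t\,r_\beta(q)\quad\Longrightarrow\quad C_\alpha(t)\le t\,r_\alpha(q).\tag{7}$$

**Proof.** Let $m$ be the maximum in (6), and suppose first that $\beta<1$. Given $\nu$, use Lemma 3.1 to choose $\pi$ with
$$J_\beta(\nu,1)=H_\beta(\pi,1)+\theta_\beta D(\nu\|\pi).$$
For $x\in X$ let $q(x)=\min_y\pi(y|x)$. Define $\bar q\in[0,1/2]$ by $s_\beta(\bar q)=\mathrm E_xs_\beta(q(x))$, so that $H_\beta(\pi,1)=r_\beta(\bar q)$. By Lemma 3.3(2) and Jensen's inequality, $H_\alpha(\pi,1)\le r_\alpha(\bar q)$. Consequently
$$J_\alpha(\nu,1)\le r_\alpha(\bar q)+\theta_\alpha D(\nu\|\pi)\le\kappa r_\beta(\bar q)+m+\kappa\theta_\beta D(\nu\|\pi)=\kappa J_\beta(\nu,1)+m.$$
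Lemma 3.2 gives (6). For $\beta=1$, apply (6) with $\beta'<1$, use $r_{\beta'}\ge r_1$, and let $\beta'\uparrow1$ using Lemma 2.1.

For (7), take $\kappa=r'_\alpha(q)/r'_\beta(q)$. By Lemma 3.3(3), $\kappa\ge1$ and the maximum in (6) is attained at this $q$. □

Order 0 needs a separate bound, in which the size of the domain appears.

**Theorem 3.2** *Let $\#X\le N$, $0<\beta<1$ and $0<\epsilon\le1$. For every $P$, $F$ and $t$,*
$$C_0(t)\le\big(1+(N/\epsilon)^{\theta_\beta}\big)C_\beta(t)+\epsilon t.$$

**Proof.** Put $L=(N/\epsilon)^{\theta_\beta}$. Fix a prior $\nu$, and let $Q$ be a density attaining $J=J_\beta(\nu,1)$ in (3). Write $\rho(f)=\rho_\beta(f,Q)$ for $f$ in the support of $\nu$. Comparison of power means gives $e^{-\rho(f)}\le\mathrm E_xQ(x,f(x))\le1$. Hence
$$\rho(f)\ge0,\qquad \mathrm E_xQ(x,1-f(x))\le1-e^{-\rho(f)}\le\rho(f).\tag{8}$$

Call $x$ *light* if $P(x)<\epsilon/N$. The light points have total probability at most $\epsilon$. Define $Q'(x,y)=1$ at light points, and $Q'(x,y)=\min\{1,LQ(x,y)\}$ elsewhere.

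If $x$ is not light, keeping a single term in the definition of $\rho(f)$ gives
$$Q(x,f(x))\ge P(x)^{\theta_\beta}e^{-\rho(f)}\ge e^{-\rho(f)}/L.$$
Thus $Q'(x,f(x))\ge e^{-\rho(f)}$ at every point.

By (8), the total mass $W=\mathrm E_x\sum_yQ'(x,y)$ is at most $1+\epsilon+L\rho(f)$ for each $f$. Averaging over $\nu$ gives $\ln W\le\epsilon+LJ$. For every $0<\alpha<\beta$, the density $Q'/W$ therefore yields
$$J_\alpha(\nu,1)\le\sum_f\nu(f)\big(\rho(f)+\ln W\big)\le(1+L)J+\epsilon .$$
Apply Lemma 3.2, and let $\alpha\downarrow0$ using Lemma 2.1. □

## 4 Comparison of two orders: extremal classes

All constructions in this section use the uniform distribution on $\{0,1\}^n$, and $N=2^n$. Let $B_{n,d}$ be the class of functions with at most $d$ ones.

**Lemma 4.1** *Let $1\le d\le N/2$ and $0\le\alpha\le1$. The class $B_{n,d}$ satisfies*
$$C_\alpha(t)\le\min\{t\,r_\alpha(d/N),\ d\ln(t+1)\}\qquad(t\ge1),$$
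$$C_\alpha(t)\ge t\,(1-t/N)\,r_\alpha\big((d-t)/N\big)\qquad(1\le t<d).$$

**Proof.** By Lemma 2.1 we may assume $0<\alpha<1$. The bound $d\ln(t+1)$ follows from $\Delta_F(x)\le(t+1)^d$.

Put $q=d/N$ and $Q(x,y)=\prod_ib(y_i)$, where $b(1)=q^\alpha/s_\alpha(q)$ and $b(0)=(1-q)^\alpha/s_\alpha(q)$. If $f$ has $pN\le d$ ones, then
$$\rho_\alpha(f,Q)=t\ln s_\alpha(q)+t\theta_\alpha\ln\big(pq^{\alpha-1}+(1-p)(1-q)^{\alpha-1}\big).$$
This is nondecreasing in $p$ and equals $t\,r_\alpha(q)$ at $p=q$. Lemma 3.1 gives the other upper bound.

For the lower bound, let $\mu$ be uniform on the functions with exactly $d$ ones, and put $q'=(d-t)/N$. Condition on any possible sequence of fewer than $t$ examples. At a point not yet seen, each label then has probability at least $q'$. The next point is unseen with probability at least $1-t/N$. Each added example therefore multiplies $\mathrm E_x\sum_y\mu(y|x)^\alpha$ by at least
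$$(1-t/N)s_\alpha(q')+t/N\ge s_\alpha(q')^{1-t/N}.$$
Multiplying these factors gives the claim. □

**Theorem 4.1** *For all $0<\alpha<\beta\le1$ and every $t\ge1$, the additive term in (6) is the least possible for each $\kappa\ge1$. The conclusion of (7) is the best possible for each $0<q\le q^*(\alpha,\beta)$.*

**Proof.** Fix $0<q\le1/2$, take $d=\lfloor qN\rfloor$, and let $n\to\infty$. By Lemma 4.1, $C_\beta(t)\le t\,r_\beta(q)$ and $C_\alpha(t)\to t\,r_\alpha(q)$. This proves the second assertion. For the first, take $q$ to be the maximizer in (6), which is positive by Lemma 3.3(3). □

Balls also limit Theorem 3.2. For $d=2t\le N/2$, Lemma 4.1 gives
$$C_0(t)\ge t/2,\qquad C_\beta(t)\le t(2t/N)^\beta/(1-\beta).$$
With $\epsilon=1/4$, the factor multiplying $C_\beta(t)$ must therefore be at least $(1-\beta)(N/2t)^\beta/4$. If $t$ is polynomial in $n$ and $\beta=O(n^{-1/2})$, this lower bound and the factor in Theorem 3.2 are both $\Theta(2^{\beta n})$.

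To treat entropies beyond the range of (7), we use several balls. For $R\ge0$, $0<q\le1/2$ and $0<\alpha<1$, define
$$\psi_\alpha(R,q)=\max_{0\le u\le1}\big\{\min(\ln2,\ R+h(u))-\theta_\alpha D(u\|q)\big\},$$
and let $\psi_1(R,q)=\min(\ln2,R+h(q))$.

The concave function $u\mapsto h(u)-\theta_\alpha D(u\|q)$ has maximum $r_\alpha(q)$, attained at
$$u_\alpha(q)=\frac{q^\alpha}{q^\alpha+(1-q)^\alpha}\in[q,1/2].$$
In particular, $\psi_\alpha(R,q)\le R+r_\alpha(q)$.

**Lemma 4.2** *Fix $R\ge0$, $0<q\le1/2$ and $0<\alpha<1$. There are classes $F_n$, each a union of at most $e^{Rn}$ Hamming balls of radius $\lfloor qN\rfloor$, such that $M_\beta(n,n)\le\psi_\beta(R,q)$ for all $0<\beta\le1$, and $M_\alpha(n,n)\to\psi_\alpha(R,q)$.*

**Proof.** Let $K=\lfloor e^{Rn}\rfloor$ and $d=\lfloor qN\rfloor$. Given centres $g_1,\dots,g_K$, put $F_n=\{g_j\oplus e: j\le K,\ e\in B_{n,d}\}$.

We first prove the upper bound, for arbitrary centres. For $\beta=1$ it follows from (1). For $\beta<1$, assign to each concept the centre of a ball containing it, and consider any scheme of length $n$. Let $un$ be the expected number of sample positions where $f$ differs from its centre. By (2) and the concavity of $h$,
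$$\tilde H(z)\le n\min(\ln2,R+h(u)).$$
If $u\ge q$, the variational inequality for relative entropy gives
$$-\tilde H(z|f)\ge n\sup_{s\ge0}\{su-\ln(1-q+qe^s)\}=nD(u\|q).$$
If $u<q$, we use $h(u)\le h(q)$ and $\tilde H(z|f)\le0$ instead. In both cases the scheme has value at most $n\psi_\beta(R,q)$, and Lemma 3.1 applies.

For the lower bound, choose the centres independently and uniformly among all Boolean functions. Let $\mu$ be the law of $g_j\oplus e$, where $j$ is uniform and $e$ is uniform among the functions with exactly $d$ ones. Let $u$ attain $\psi_\alpha(R,q)$, and put $k=\lfloor un\rfloor$.

With probability $1-o(1)$ the $n$ sample points are distinct. On such a sample $x$, the vector $e(x)$ equals a given word of weight $k$ with probability $p=(1+o(1))q^k(1-q)^{n-k}$. For each $y$, let $Y$ count the indices $j$ for which $y\oplus g_j(x)$ has weight $k$. Then $\mu(y|x)\ge Yp/K$, and $Y$ is binomial with mean $\lambda=K\binom nk2^{-n}$. By Hölder's inequality,
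$$\mathrm EY^\alpha\ge\frac{(\mathrm EY)^{2-\alpha}}{(\mathrm EY^2)^{1-\alpha}}\ge\lambda(1+\lambda)^{\alpha-1}.$$
Some choice of centres therefore satisfies
$$\mathrm E_x\sum_y\mu(y|x)^\alpha\ge(1-o(1))\,2^n(p/K)^\alpha\lambda(1+\lambda)^{\alpha-1}.$$
Put $a=R+h(u)-\ln2$. Then $n^{-1}\ln\lambda\to a$ and $n^{-1}\ln(p/K)\to-a-\ln2-D(u\|q)$. It follows that
$$\liminf M_\alpha(n,n)\ge\ln2+\min(a,0)-\theta_\alpha D(u\|q)=\psi_\alpha(R,q).\qquad\square$$

No class does better than these unions.

**Theorem 4.2** *Let $0<\alpha<\beta\le1$ and $0<c\le\ln2$. Then*
$$\sup\{C_\alpha(t)/t:\ C_\beta(t)\le ct\}=\sup\{\psi_\alpha(R,q):\ \psi_\beta(R,q)\le c\},$$
*where the left supremum is over all finite $X$ and all $P,F,t$, and the right one is over $R\ge0$ and $0<q\le1/2$.*

**Proof.** Lemma 4.2 shows that the left side is at least the right side. For the converse, fix $X,P,F,t$, write $c_\gamma=C_\gamma(t)/t$, and suppose $c_\beta\le c$. We seek $R,q$ with $\psi_\beta(R,q)\le c$ and $c_\alpha\le\psi_\alpha(R,q)$. If $c=\ln2$ we can take $R=0$ and $q=1/2$, so assume $c<\ln2$.

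By Lemma 3.1, $(\ln2-c_\gamma)/\theta_\gamma$ is the minimum over schemes of
$$\frac{\ln2-\tilde H(z)/t}{\theta_\gamma}-\frac{\tilde H(z|f)}t .$$
By (2) this is nonincreasing in $\gamma$. Hence, for $\alpha\le\gamma<1$ and any $v$,
$$c_\gamma\le\ln2-\theta_\gamma v\quad\Longrightarrow\quad c_\alpha\le\ln2-\theta_\alpha v.\tag{9}$$

For $\gamma\in[\alpha,\beta)$ define
$$q_\gamma=\min\{r_\beta^{-1}(c),\,q^*(\gamma,\beta)\},\qquad R_\gamma=c-r_\beta(q_\gamma),\qquad T(\gamma)=R_\gamma+h(u_\gamma(q_\gamma)).$$
These depend continuously on $\gamma$, because the maximizer $q^*(\gamma,\beta)$ is unique. We have $\psi_\beta(R_\gamma,q_\gamma)\le c$. Using (7) if $R_\gamma=0$, and (6) with $\kappa=1$ otherwise, we get
$$c_\gamma\le R_\gamma+r_\gamma(q_\gamma)=T(\gamma)-\theta_\gamma D(u_\gamma(q_\gamma)\|q_\gamma).\tag{10}$$
By continuity, one of three cases occurs.

- $T(\alpha)\le\ln2$. Then (10) gives $c_\alpha\le\psi_\alpha(R_\alpha,q_\alpha)$.

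- $T(\gamma)=\ln2$ for some $\gamma$. Then (10) and (9) give
$$c_\alpha\le\ln2-\theta_\alpha D(u_\gamma(q_\gamma)\|q_\gamma)\le\psi_\alpha(R_\gamma,q_\gamma).$$

- $T>\ln2$ throughout $[\alpha,\beta)$. Let $q$ be a limit point of $q_\gamma$ as $\gamma\uparrow\beta$. Then
$$h(u_\beta(q))-r_\beta(q)\ge\ln2-c>0.$$
This forces $\beta<1$ and $q>0$, and the left side then equals $\theta_\beta D(u_\beta(q)\|q)$. Choose $u\in(q,u_\beta(q)]$ with $\theta_\beta D(u\|q)=\ln2-c$, and put $R=\ln2-h(u)$. The function maximized in $\psi_\beta(R,q)$ increases on $[0,u]$, equals $c$ at $u$, and is at most $c$ on $[u,1]$. So $\psi_\beta(R,q)=c$. Finally, (9) with $\gamma=\beta$ gives
$$c_\alpha\le\ln2-\theta_\alpha D(u\|q)\le\psi_\alpha(R,q).\qquad\square$$

## 5 Polynomial uniform convergence and polynomial-sample learnability: intermediate orders

The parameter $M(n,t)$ and the Vapnik–Chervonenkis entropy are both computed from the distribution and the index. We first observe that no parameter of that kind characterizes learnability. The two classes used are standard examples of equality in Sauer's lemma (see [FlWa95]).

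**Theorem 5.1** *There are two families under the uniform distribution that have the same index on every sample of every size, of which exactly one is polynomial-sample learnable.*

**Proof.** Let $N=2^n$ and $d=2^{\lfloor n/2\rfloor}$. The family $B_{n,d}$ is learnable by [BeCaMoPa92, Theorem 5.3]. List the points of the cube as $a_1,\dots,a_N$. Let $G_n$ consist of the functions $f$ for which the sequence $0,f(a_1),\dots,f(a_N)$ changes value at most $d$ times. On any $s$ distinct points, both classes induce exactly $\sum_{i\le d}\binom si$ labellings.

Divide the list into $d$ consecutive blocks of equal length. All $2^d$ functions that are constant on the blocks belong to $G_n$. Two of them that are within distance $1/8$ of a common function differ on at most $d/4$ blocks. A $1/8$-cover thus has at least $2^de^{-h(1/4)d}$ elements. By Theorem 2.1, $G_n$ is not polynomial-sample learnable. □

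Positive orders use more than the index. The next theorem says exactly how much each of them gains.

**Theorem 5.2** *Given sequences $\boldsymbol\alpha,\boldsymbol\beta$ in $[0,1]$, the following are equivalent.*

C1. *$\mathcal E(\boldsymbol\beta)\subseteq\mathcal E(\boldsymbol\alpha)$.*

C2. *The family $B_{n,d_n}$ with $d_n=\lfloor2^{\beta_nn/2}\rfloor$, under the uniform distribution, belongs to $\mathcal E(\boldsymbol\alpha)$.*

C3. *$\beta_n=O\big(\alpha_n+\ln(n+1)/n\big)$.*

**Proof.**

- C1 ⇒ C2. It suffices to show that this family lies in $\mathcal E(\boldsymbol\beta)$. We have $1\le d_n\le2^{n-1}$ and $d_n/2^n\le2^{-n/2}$. Lemmas 4.1 and 3.3(1) give
$$M_{\beta_n}(n,t)\le\min\Big\{2\cdot2^{-\beta_nn/4},\ \frac{d_n\ln(t+1)}t\Big\}\le\min\Big\{\frac2{\sqrt{d_n}},\ \frac{d_n}{\sqrt t}\Big\}.$$
If $d_n\ge4/\epsilon^2$, the first term is at most $\epsilon$. Otherwise the second is at most $\epsilon$ for all $t\ge16/\epsilon^6$.

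- C2 ⇒ C3. Let $p$ be the polynomial provided by C2. If $d_n\ge2$, put $t=\lfloor d_n/2\rfloor$. Lemmas 4.1 and 3.3(1) give
$$M_{\alpha_n}(n,t)\ge\tfrac34\,r_{\alpha_n}(2^{-n})>\tfrac14\,2^{-\alpha_nn}.$$
Hence $\lfloor d_n/2\rfloor<p(n,4\cdot2^{\alpha_nn})$. Taking logarithms gives $\beta_nn=O(\alpha_nn+\ln(n+1))$. If $d_n=1$, then $\beta_nn<2$ and the same bound holds.

- C3 ⇒ C1. Choose $c\ge1$ with $\beta_n\le c\max\{\alpha_n,\ln(n+1)/n\}$ for all $n$. Finitely many $n$ may be ignored, since every $C_\alpha(t)$ is at most $\ln\#F_n\le2^n$. We claim that for $0<\epsilon\le1$,
$$M_{\alpha_n}(n,t)\le\kappa\,M_{\beta_n}(n,t)+\epsilon,\tag{11}$$
with $\kappa\ge1$ bounded by a polynomial in $n$ and $1/\epsilon$. This proves C1, because for a family in $\mathcal E(\boldsymbol\beta)$ we have $M_{\beta_n}(n,t)\le\epsilon/\kappa$ beyond a polynomial sample size.

  If $\alpha_n\ge\beta_n$, Lemma 2.1 gives (11) with $\kappa=1$.

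  If $\alpha_n<\beta_n\le c\alpha_n$, apply Theorem 3.1 with $\kappa=4(2/\epsilon)^{2c}$. Put $v=q^{\alpha_n/2}\le1$. Lemma 3.3(1) gives
$$r_{\alpha_n}(q)-\kappa r_{\beta_n}(q)\le2v-\kappa v^{2c}/2.$$
The right side is at most $\epsilon$ when $v\le\epsilon/2$, and at most 0 otherwise.

  In the remaining case $0<\beta_n\le c\ln(n+1)/n$. For large $n$ we then have $\theta_{\beta_n}\le2\beta_n\le1$, so $(2^n/\epsilon)^{\theta_{\beta_n}}\le(n+1)^{2c}/\epsilon$. Since $M_{\alpha_n}\le M_0$, Theorem 3.2 gives (11). □

For $\boldsymbol\beta=\mathbf 1$, the family in C2 is precisely the example of [BeCaMoPa92].

**Theorem 5.3** *Let $\boldsymbol\alpha$ be a sequence in $[0,1]$. Every polynomially uniformly convergent family belongs to $\mathcal E(\boldsymbol\alpha)$, and every family in $\mathcal E(\boldsymbol\alpha)$ is polynomial-sample learnable. Moreover:*

1. *$\mathcal E(\boldsymbol\alpha)$ contains only polynomially uniformly convergent families iff $\alpha_n=O(\ln n/n)$.*
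2. *$\mathcal E(\boldsymbol\alpha)$ contains all polynomial-sample learnable families iff $\liminf\alpha_n>0$.*
3. *The sets $\mathcal E((n^{-a})_{n\ge1})$ decrease strictly as $a$ runs over $[0,1]$.*

**Proof.** The first assertion follows from Lemma 2.1 and Theorem 2.3. For parts 1 and 2, apply Theorem 5.2 to the inclusions $\mathcal E(\boldsymbol\alpha)\subseteq\mathcal E(\mathbf 0)$ and $\mathcal E(\mathbf 1)\subseteq\mathcal E(\boldsymbol\alpha)$. For part 3, observe that $n^{-a}$ is not $O(n^{-a'}+\ln n/n)$ when $0\le a<a'\le1$. □

## 6 Conclusions and open problems

We have determined how far the sufficient condition of [BeCaMoPa92] can be improved along the Rényi orders in $[0,1]$. It is unchanged up to order $O(\ln n/n)$. Above that it passes through a continuum of strictly weaker conditions, and it becomes necessary exactly when the order is eventually bounded away from zero. Their counterexample turns out to be extremal: with a suitable radius, a Hamming ball witnesses every separation in this scale. At low entropy, balls also give the optimal inequality between any two positive orders, at every sample size.

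Two questions remain. Theorem 4.2 is exact when the size of the domain is unrestricted, whereas Theorem 3.2 has been shown optimal only up to a constant factor, in the range given in Section 4. It would be interesting to find the exact relation between two orders for a given $n$. We also do not provide a model of learning whose polynomial-sample learnable families are exactly those of an intermediate set $\mathcal E(\boldsymbol\alpha)$.
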